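# Local Optimality Conditions for Quadratic Programming Problems with Two and Three Convex Quadratic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a quadratic function under convex quadratic constraints in a Hilbert space, at a point where the active gradients are linearly independent. If at most two constraints are active and the quadratic part of the objective is a Legendre form, we prove that local optimality is equivalent to a Lagrange identity whose multipliers are analytic sums of squares. In finite dimensions this gives a necessary and sufficient condition in the form of a linear matrix inequality. The number two is sharp: we construct three ellipsoids in $\mathbb R^{23}$ for which no linear matrix inequality in the objective and auxiliary variables is both sufficient for local optimality and necessary for strict local optimality.

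## 1. Introduction

Consider, in a real Hilbert space $\mathcal H$, the problem

$$
\begin{aligned}
&\min\ f(x)=\tfrac12\langle x,Qx\rangle+\langle c,x\rangle\\
&\text{s.t. } g_i(x)=\tfrac12\langle x,Q_ix\rangle+\langle c_i,x\rangle+\alpha_i\le 0,\quad i=1,\dots,m.
\end{aligned}\tag{QCQP}
$$

The operators are bounded and self-adjoint, and each $Q_i$ is positive semidefinite. Additive constants in $f$ play no role. We write $F$ for the feasible set and $I(\bar x)$ for the set of indices active at $\bar x\in F$. We say that *LICQ* holds at $\bar x$ if the gradients $Q_i\bar x+c_i$, $i\in I(\bar x)$, are linearly independent.

For linear constraints, $\bar x$ is a local solution exactly when it is stationary and $Q$ is copositive on the critical cone [4, Theorem 3.130]. Dong [6, Theorem 4.1] extended this to regular points of (QCQP) under an assumption (H), which requires an active constraint to have no curvature along any critical direction tangent to it. His Example 4.3 shows that this particular criterion fails without (H). It leaves open whether another multiplier rule can take its place.

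We ask this for a broad class of rules. Fix the constraints and $\bar x$. A condition on $f$ is *semidefinite* if it asserts the existence of finitely many auxiliary variables which, together with the coefficients of $f$, satisfy a linear matrix inequality.

For one quadratic constraint in $\mathbb R^n$, global solutions were characterized by Moré [9], and local nonglobal solutions, under joint definiteness, by Wang, Song and Xia [16]. Song, Liu and Xia [15] treat homogeneous problems with two constraints. Sum-of-squares identities at a local solution are known under LICQ, strict complementarity and the second-order sufficient condition [8, 11]. Nonnegative analytic germs in two variables are also sums of squares [2].

In the negative direction, copositivity of matrices of order $k$ is a semidefinite condition for $k\le4$ [5] but not for $k\ge5$ [3]. Thus five linear constraints can exclude an exact semidefinite condition. We know of no earlier obstruction for local optimality in (QCQP) with fewer constraints.

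We determine the threshold for convex quadratic constraints under LICQ.

* If at most two constraints are active and $Q$ is Legendre, which is automatic in $\mathbb R^n$, then local optimality is equivalent to an analytic sum-of-squares identity (Theorem 3.1). Assumption (H), strict complementarity and isolation of the solution are not needed. In $\mathbb R^n$, local optimality is then a semidefinite condition (Theorem 3.5).
* For each $m\ge3$ and $\dim\mathcal H\ge m+20$, there are $m$ ellipsoids and a point satisfying LICQ for which every semidefinite sufficient condition misses some strict local solution (Theorem 4.1).

The second result rests on the obstruction to semidefinite representations found by Scheiderer [14], in the form given by Fawzi [7]. Our contribution there is to realize it at a single point, with quadratic objectives and three ellipsoids.

Section 2 collects the tools. Section 3 treats two active constraints, Section 4 contains the construction for three, and Section 5 concludes.

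## 2. Notations and preliminary results

A *form* $B$ is a bounded symmetric bilinear form, identified with its operator, and $B[x]=B(x,x)$.

**Definition 2.1.** A form is *Legendre* if it is the sum of a coercive form and a compact form (cf. [4]).

This property survives restriction to closed subspaces, small perturbations, addition of positive semidefinite forms, and adjunction of finitely many variables. A positive semidefinite Legendre form has a finite-dimensional kernel and is coercive on its orthogonal complement.

**Definition 2.2.** A real analytic germ is a *sum of squares* (SOS) if it equals $\|p\|^2$ for an analytic germ $p$ with values in a Hilbert space.

If $\dim\mathcal H<\infty$, all the maps $p$ constructed below have finite-dimensional values, so the sums are finite.

**Definition 2.3.** A *spectrahedral shadow* is a linear image of the solution set of a finite linear matrix inequality.

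These are the sets defined by semidefinite conditions. Their class is closed under linear images and preimages, affine sections, and passage to the dual cone [10].

**Lemma 2.4.** *The following results are known.*

(i) (Finsler; see [9]) *Let $J,K$ be forms on $\mathbb R^n$, with $J$ indefinite. If $K[x]\ge0$ whenever $J[x]=0$, then $K-\lambda J\succeq0$ for some $\lambda\in\mathbb R$.*

(ii) (Rellich; see [1]) *If a monic polynomial depends analytically on one real parameter and always has only real roots, then its roots can locally be chosen analytic.*

(iii) ([13, Corollary 3.17]) *Let $F=\{g_1\le0,\dots,g_m\le0\}\subset\mathbb R^n$ be compact. Let $p$ be a polynomial that is nonnegative on $F$ and has finitely many zeros there. Suppose that at each of these zeros $p=\sum_I\sigma_I\prod_{i\in I}(-g_i)$, where the $\sigma_I$ are sums of squares of formal power series. Then such an identity holds with sums of squares of polynomials.*

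(iv) ([7, Theorem 3]) *Let $\mathcal E\subset\mathbb N^n$ be finite and downward closed. If some nonnegative polynomial supported in $\mathcal E$ is not a sum of squares, then $\operatorname{cl}\operatorname{conv}\{(x^\alpha)_{\alpha\in\mathcal E}:x\in\mathbb R^n\}$ is not a spectrahedral shadow.*

We also use the usual device from the proof of the Morse lemma. If $B(x)$ is an analytic family of forms and $B(0)$ is invertible, then near $0$

$$
B(x)[h]=B(0)[C(x)h],\qquad C(x)=\big(B(0)^{-1}B(x)\big)^{1/2},\tag{2.1}
$$

where $C$ is analytic and $C(0)=I$.

**Lemma 2.5.** *Let $G=\varphi-p_0^2$, where $\varphi\ge0$ and $p_0$ are real analytic germs vanishing at $0$. Let $h$ be a vector with $\partial_h^2G(0)<0$, and let $W$ be an analytic submanifold through $0$ on which $\partial_hG=0$. Then $G\ge0$ on $W$ near $0$. If $\varphi$ is SOS, so is $G|_W$.*

*Proof.* Since $\partial_h^2\varphi(0)\ge0$, we have $\partial_hp_0(0)\ne0$. For $x\in W$ near $0$, the line $x+\mathbb Rh$ therefore meets $\{p_0=0\}$ near $0$, and $G\ge0$ at that point. Along this line, near $0$, the function $G$ is concave and is stationary at $x$. Hence $G(x)\ge0$.

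Let $\varphi=\|p\|^2$ and $b=\partial_hp/\partial_hp_0$. The inequality $\partial_h^2G(0)<0$ says that $\|b(0)\|<1$. On $W$ we have $p_0=\langle b,p\rangle$, so $G=\|(I-bb^*)^{1/2}p\|^2$ there. ∎

Let $L_k=\mathbb R\times\mathbb R^k\times\mathbb R$, with points $(x_0,y,s)$. Put

$$
J_k[x_0,y,s]=\|y\|^2-x_0s,\quad e=(1,0,0),\quad e'=(0,0,1),\quad X(y)=(1,y,\|y\|^2).
$$

The form $J_k$ has exactly one negative eigenvalue, and $J_k[X(y)]=0$. We denote by $\mathcal A_k$ the set of functions

$$
\Phi(u,y)=K(u)[X(y)],
$$

where $K(u)$ is a form on $L_k$ depending analytically on a real parameter $u$ near $0$.

**Lemma 2.6.** *Let $Z$ be a Hilbert space. On $L_k\oplus Z$, let $J=J_k\oplus J'$ be a form, and let $K(u)$ be an analytic family of forms with $K(0)=K_1\oplus K_2$. Assume that $K_1e=0$, that $J_k^{-1}K_1$ is nilpotent, and that $K_2$ is invertible. Let $\chi$ be a bounded linear functional with $\chi(e)=1$, and put $\mathcal N=\{X:J[X]=0,\ \chi(X)=1\}$.*

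*Then $\mathbb R\times\mathcal N$ has analytic coordinates $(u,y,\zeta)\in\mathbb R\times\mathbb R^k\times Z$, centered at $(0,e)$, in which*

$$
K(u)[X]=U\cdot\big(\Phi(u,y)+K_2[\zeta]\big),
$$

*where $\Phi\in\mathcal A_k$ and $U$ is analytic and positive.*

*Proof.* Fix a small $\lambda\neq0$. Then $D(u)=K(u)+\lambda J$ is invertible for small $u$. The operator $T(u)=D(u)^{-1}K(u)$ is self-adjoint with respect to $D(u)$, and $T(0)$ is nilpotent on $L_k$ and invertible on $Z$.

Let $P(u)$ be the Riesz projection of $T(u)$ for a small circle around $0$. It is analytic in $u$. Its range and kernel are $T(u)$-invariant and $D(u)$-orthogonal. Hence they are orthogonal for $K(u)$, and so also for $J$. Substitution of the operator

$$
P(u)P(0)+(I-P(u))(I-P(0)),
$$

which is the identity at $u=0$, makes both forms block diagonal. After applying (2.1) to the first block, we may assume that they are $J_k\oplus J'(u)$ and $K_1(u)\oplus K_2(u)$.

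The null lines near $\mathbb Re$ are now spanned by the vectors $(X(y)+J'(u)[\zeta]e',\zeta)$. Thus $(u,y,\zeta)$ are coordinates on $\mathbb R\times\mathcal N$. Up to a positive analytic factor, $K(u)[X]$ equals

$$
K_1(u)[X(y)]+\big(K_2(u)+\theta J'(u)\big)[\zeta],
$$

where $\theta=2K_1(u)(X(y),e')+K_1(u)[e']\,J'(u)[\zeta]$. Since $K_1e=0$, we have $\theta(0)=0$. Apply (2.1) to $K_2(u)+\theta J'(u)$ and take $C\zeta$ as the new coordinate $\zeta$. ∎

## 3. Optimality conditions for two active constraints

**Theorem 3.1.** *Let $\bar x\in F$ satisfy LICQ and $|I(\bar x)|\le2$, and let $Q$ be Legendre. Then $\bar x$ is a local solution of (QCQP) if and only if there are SOS germs $\sigma_I$ at $\bar x$ such that, near $\bar x$,*

$$
f-f(\bar x)=\sum_{I\subset I(\bar x)}\sigma_I\prod_{i\in I}(-g_i).\tag{3.1}
$$

The idea is to keep one constraint and regard the multiplier of the other as a variable $u$. This leads to the class $\mathcal A_k$, for which we prove two lemmas. The difficulty in the first is that the number $\lambda$ in Lemma 2.4(i) cannot always be chosen analytic across $u=0$.

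**Lemma 3.2.** *Let $k\ge1$ and $\Phi\in\mathcal A_k$. If $\Phi(u,y)\ge0$ for all $y\in\mathbb R^k$ and all small $|u|$, then $\Phi$ is a finite sum of squares of polynomials in $y$ with coefficients analytic in $u$.*

*Proof.* Let $\mathbb K$ be the field of real meromorphic germs at $u=0$. An element of $\mathbb K$ is a square exactly when it is nonnegative on both sides of $0$. Every nonzero element is a square times one of $\pm1,\pm u$. It suffices to write $\Phi$ as a sum of squares in $\mathbb K[y]$, because poles of highest order cannot cancel in such a sum.

Put $J=J_k$. The vectors $X(y)$ span a dense set of null lines of $J$. By Lemma 2.4(i), for each small $u$ there is a real $\lambda$ with

$$
P:=K(u)-\lambda J\succeq0.\tag{3.2}
$$

The matrices $J^{-1}P$ and $P^{1/2}J^{-1}P^{1/2}$ have the same characteristic polynomial. Hence $J^{-1}K(u)$ has real eigenvalues. By Lemma 2.4(ii), all eigenvalues of $J^{-1}K$ belong to $\mathbb K$.

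Suppose that an eigenvector $v\in\mathbb K^{k+2}$, with eigenvalue $\lambda_0$, satisfies $J[v]=0$. For small $u\ne0$, (3.2) gives $P[v(u)]=0$. Thus $Pv(u)=0$ and $\lambda=\lambda_0(u)$. So $K-\lambda_0J$ is positive semidefinite on both sides of $0$, and diagonalizing it over $\mathbb K$ proves the claim.

If there is no such eigenvector, we can split off eigenvectors successively. This gives a $J$-orthogonal eigenbasis $v_0,\dots,v_{k+1}$, with eigenvalues $\lambda_i$ and with $\varepsilon_i=J[v_i]\in\{\pm1,\pm u\}$. The polynomials $\xi_i(y)=J(v_i,X(y))$ satisfy

$$
\sum_i\xi_i^2/\varepsilon_i=0,\qquad \Phi=\sum_i\lambda_i\xi_i^2/\varepsilon_i.\tag{3.3}
$$

On each side of $0$ exactly one $\varepsilon_j$ is negative, and on that side (3.2) gives $\lambda_j\le\lambda_i$ for all $i$. If $j$ is the same on both sides, then $\Phi=\sum_{i\ne j}(\lambda_i-\lambda_j)\xi_i^2$, and we are done.

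Otherwise we may assume that $\varepsilon_0=u$, $\varepsilon_1=-u$ and $\varepsilon_i=1$ for $i\ge2$. By (3.3), we may shift all the $\lambda_i$ so that $\lambda_0=-\lambda_1=:\omega$. Then

$$
\lambda_i+\omega\ge0\ \text{ for }u>0,\qquad \lambda_i-\omega\ge0\ \text{ for }u<0.
$$

In particular, $\omega/u$ is a square. For $i\ge2$, either one of $\lambda_i\pm\omega$ is a square, or $\omega\ne0$ and $|\lambda_i/\omega|\le1$ on both sides. In each case $\lambda_i$ equals $\theta_i\omega$ plus a square, where both $(1\pm\theta_i)/2$ are squares. It remains to treat

$$
\omega\Big(\frac{\xi_0^2+\xi_1^2}{u}+\sum_{i\ge2}\theta_i\xi_i^2\Big).\tag{3.4}
$$

This expression is affine in each $\theta_i$. It is therefore a combination, with square coefficients, of the expressions in which all $\theta_i=\pm1$, and we may restrict attention to those.

Put $I=\{1\}\cup\{i\ge2:\theta_i=-1\}$, $\xi=(\xi_i)_{i\in I}$ and $\Gamma=\operatorname{diag}(\varepsilon_i)_{i\in I}$. Then $\det\Gamma=-u$. By (3.3), the expression (3.4) equals

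$$
-2\omega\sum_{i\in I}\xi_i^2/\varepsilon_i=\frac{2\omega}{u}\,\xi^T\operatorname{adj}(\Gamma)\,\xi.
$$

The vectors $\partial_lX$, $1\le l\le k$, are $J$-orthonormal. They are $J$-orthogonal to the null vectors $X$ and $e'$, and $J(X,e')=-1/2$. Computing $J(v_i,v_j)$ in this basis yields

$$
\Gamma=DD^T+\xi b^T+b\xi^T,\qquad D=(\partial_l\xi_i)_{i,l},\quad b_i=-2J(v_i,e').
$$

Row and column operations now give

$$
\begin{aligned}
\xi^T\operatorname{adj}(\Gamma)\,\xi
&=-\det\begin{pmatrix}\Gamma&\xi\\ \xi^T&0\end{pmatrix}
=-\det\begin{pmatrix}DD^T&\xi\\ \xi^T&0\end{pmatrix}\\
&=\det(DD^T+\xi\xi^T)-\det(DD^T).
\end{aligned}
$$

By the Cauchy–Binet formula, this is the sum of the squares of those minors of order $|I|$ of the matrix $(\xi\ \ D)$ that contain its first column. ∎

**Lemma 3.3.** *If $\Phi\in\mathcal A_k$ is nonnegative near $(0,0)$, then its germ there is SOS.*

*Proof.* We use induction on $k$ and assume $\Phi\not\equiv0$. The largest power of $u$ dividing $\Phi$ is even, and the quotient lies in $\mathcal A_k$. So we may assume $\Phi(0,\cdot)\not\equiv0$. If $\Phi(0,0)>0$, the germ is a square. This covers $k=0$.

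Otherwise $\Phi(0,y)=a[y]+\|y\|^2l(y)+\gamma\|y\|^4$, where $a\succeq0$ and $l$ is linear. We may choose $K$ so that $K(0)[x_0,y,s]=a[y]+s\,l(y)+\gamma s^2$.

If $a=0$, nonnegativity forces $l=0$ and $\gamma>0$. Then $K(0)$ is positive on every null line of $J_k$ except $\mathbb Re$. The set of null lines is compact, and $\Phi\ge0$ near $(0,0)$. Hence $\Phi(u,\cdot)\ge0$ on all of $\mathbb R^k$ for small $|u|$, and Lemma 3.2 applies.

If $a\ne0$, the operator $J_k^{-1}K(0)$ has trace $\operatorname{tr}a>0$. Its decomposition $L_k=E\oplus Z$ into nilpotent and invertible parts therefore has $Z\ne0$. This decomposition is orthogonal for both forms. Since $K(0)e=0$, the nondegenerate space $(E,J_k)$ contains the null vector $e$. Thus $(E,J_k,e)$ is isometric to $(L_{k'},J_{k'},e)$ for some $k'<k$. Lemma 2.6, with $\chi=x_0$, gives

$$
\Phi=U\cdot(\Phi'+K_2[\zeta]),\qquad \Phi'\in\mathcal A_{k'}.
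$$

Nonnegativity of $\Phi$ implies that $K_2\succeq0$ and that $\Phi'\ge0$ near the origin. The induction hypothesis finishes the proof. ∎

**Proposition 3.4.** *Let $q_1,q_2$ be positive semidefinite forms on $\mathcal H$, and let $s_1,s_2$ be linearly independent bounded linear functionals. Put*

$$
M=\{x:q_i[x]=s_i(x),\ i=1,2\}.
$$

*If a Legendre form $A$ is nonnegative on $M$ near $0$, then the germ of $A|_M$ at $0$ is SOS.*

*Proof.* Near $0$, $M$ is an analytic manifold with tangent space $T=\ker s_1\cap\ker s_2$, and $A\succeq0$ on $T$. Let $V$ be the kernel of $A|_T$ and put $Z=T\cap V^\perp$. Then $\dim V<\infty$, and $A$ is coercive on $Z$. We use induction on $\dim V$.

*Step 1: the case $\dim V\le1$.* Parametrize $M$ as a graph over $(z,v)\in Z\oplus V$. The equation $\partial_z(A|_M)=0$ has an analytic solution $z(v)$. Taylor's formula gives

$$
A|_M=\varphi(v)+B(z,v)[z-z(v)],
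$$

with $B(0)$ coercive. The nonnegative germ $\varphi$ depends on at most one variable, so it is a square. The second term is SOS by (2.1). From now on, $\dim V\ge2$.

*Step 2: directions without curvature.* Suppose that $q_1[v]=q_2[v]=0$ for some nonzero $v\in V$. Then $q_i(v,\cdot)=0$, so $M=M'+\mathbb Rv$ with $M'=M\cap v^\perp$. Moreover, $A(v,\cdot)=\nu_1s_1+\nu_2s_2$ for some $\nu_1,\nu_2$. For $x\in M'$,

$$
A[x+tv]=A_t[x],\qquad A_t=A+2t(\nu_1q_1+\nu_2q_2).
$$

For small $\varepsilon>0$, the forms $A_{\pm\varepsilon}$ are Legendre, nonnegative on $M'$ near $0$, and coercive on $Z$. Their kernels on $T\cap v^\perp$ thus have dimension less than $\dim V$. By induction they are SOS on $M'$. The claim follows from

$$
A_t=\frac{\varepsilon+t}{2\varepsilon}A_\varepsilon+\frac{\varepsilon-t}{2\varepsilon}A_{-\varepsilon}.
$$

We may therefore assume that $q_1+q_2$ is positive definite on $V$.

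*Step 3: a normal form.* Split off $Z$ orthogonally with respect to $A$, and use $A|_Z$ as its squared norm. In the resulting linear coordinates,

$$
A=\|z\|^2+2s_1l_1(v)+2s_2l_2(v)+\psi(s_1,s_2),
$$

where $l_1,l_2$ are linear on $V$ and $\psi$ is a binary quadratic form. The manifold $M\cap\{z=0\}$ is parametrized by $v$, with $s_i=q_i[v]+O(\|v\|^3)$. The cubic term of $A$ on it must vanish, so

$$
q_1l_1+q_2l_2=0\quad\text{on }V.\tag{3.5}
$$

If $l_1,l_2$ were independent, (3.5) would give $q_1=l_2l$ and $q_2=-l_1l$ on $V$, for some linear $l$. Then $q_1+q_2$ would not be definite on $V$. Hence $l_1,l_2$ are dependent.

If $A\succeq0$, there is nothing to prove. Otherwise we claim that there are a basis $s,\sigma$ of $\operatorname{span}(s_1,s_2)$ and linear coordinates $(y,s,\eta)$ on $\mathcal H$ such that

$$
A=as^2+B[\eta].\tag{3.6}
$$

Here $a\in\mathbb R$, the form $B$ is invertible with negative index one, and $y$ ranges over a subspace $Y\subset V$. In addition, if $q,q'$ are the combinations of $q_1,q_2$ corresponding to $s,\sigma$, then $q$ is positive definite on $Y$.

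First suppose that $(l_1,l_2)\ne0$. Write $s_1l_1+s_2l_2=\sigma t$, where $t$ is a nonzero linear form on $V$. By (3.5), $q'=0$ on $V$. Thus $s=s_1+s_2$ is independent of $\sigma$. After adding a combination of $s,\sigma$ to $t$, we have $A=as^2+\|z\|^2+2\sigma t$. Take $\eta=(z,\sigma,t)$ and $Y=V\cap\ker t$.

Next suppose that $l_1=l_2=0$. The quartic term of $A$ on $M\cap\{z=0\}$ gives $\psi(q_1[v],q_2[v])\ge0$ on $V$. So $\psi$ is not negative definite, and two cases remain.

* If $\psi=-\sigma^2$, then $q'=0$ on $V$. Take $s=s_1+s_2$ and $a=0$.
* If $\psi$ is indefinite, write $\psi=s^2-\sigma^2$. Then $|q[v]|\ge|q'[v]|$ on $V$, so $q$ has no zero on the connected set $V\setminus\{0\}$. Change the sign of $s$, if necessary, to make $q$ positive there.

In both cases take $\eta=(z,\sigma)$ and $Y=V$. This proves the claim.

*Step 4: the multiplier as a variable.* On $\mathbb R\oplus\mathcal H$, define

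$$
J[x_0,x]=q[x]-x_0s(x),\qquad K(u)[x_0,x]=A[x]+u\big(q'[x]-x_0\sigma(x)\big).
$$

On $E=\{\eta=0\}$ we have $J=q[y]-s\,(x_0-l(y,s))$ for some linear $l$. Hence $(E,J)$ is isometric to $(L_k,J_k)$, where $k=\dim Y$, with $(1,0)$ corresponding to $e$ and with $s$ as the last coordinate. The restriction of $K(0)$ is $K_1=as^2$. It annihilates $e$, and $J_k^{-1}K_1$ maps into $\mathbb Re$, so this operator is nilpotent.

The $J$-orthogonal complement of $E$ lies in $\{s=0\}$, and $\eta$ is a coordinate system on it. By (3.6), it is $K(0)$-orthogonal to $E$, and $K(0)$ restricts to $B$ on it.

Lemma 2.6 therefore applies with $\chi=x_0$ and $\mathcal N=\{x:q[x]=s(x)\}$. Put $\gamma=q'-\sigma$ and $G=A+u\gamma$ on $\mathbb R\times\mathcal N$. In suitable coordinates,

$$
G=U\cdot\big(\Phi(u,y)+\|\zeta'\|^2-\zeta_0^2\big),\qquad \Phi\in\mathcal A_k.\tag{3.7}
$$

There is a second expression for $G$. Since $M=\mathcal N\cap\{\gamma=0\}$, we can choose coordinates $(\xi,\gamma)$ on $\mathcal N$, with $\xi\in M$. Then $A=A[\xi]+\gamma r$, where $r(0)=0$ because $A$ is stationary at $0$. In the coordinates $\xi$ and $w_\pm=(\gamma\pm(u+r))/2$,

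$$
G=A[\xi]+w_+^2-w_-^2.\tag{3.8}
$$

By (3.8), $G/U$ is a nonnegative germ minus one square. Apply Lemma 2.5 to it in the coordinates of (3.7), with the direction $\zeta_0$ and $W=\{\zeta'=0,\ \zeta_0=0\}$. We obtain $\Phi\ge0$ near the origin. By Lemma 3.3, $\Phi$ is SOS.

Now (3.7) shows that $G$ is an SOS germ minus one square. Apply Lemma 2.5 in the coordinates of (3.8), with the direction $w_-$ and $W=\{w_+=w_-=0\}$. It follows that $A|_M$ is SOS. ∎

*Proof of Theorem 3.1. Sufficiency.* The right side of (3.1) is nonnegative on $F$ near $\bar x$.

*Necessity.* Assume $\bar x=0$ and $f(0)=0$, and discard the inactive constraints. We may assume that exactly two constraints remain. Indeed, we can adjoin nonnegative real variables that do not occur in $f$ and set them to zero at the end.

By LICQ there are Lagrange multipliers $\lambda_1,\lambda_2\ge0$. Introduce slack variables and put

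$$
M=\{(x,w)\in\mathcal H\times\mathbb R^2:g_i(x)+w_i^2=0,\ i=1,2\},\qquad A=f+\sum_i\lambda_i(g_i+w_i^2).
$$

The function $A$ is a Legendre form, and $A=f\ge0$ on $M$ near $0$. Proposition 3.4 gives $f=\|p\|^2$ on $M$.

Choose analytic coordinates $(\xi,\gamma_1,\gamma_2)$ on $\mathcal H$ with $\gamma_i=-g_i$. Then $(\xi,w_1,w_2)$ are coordinates on $M$, where $\gamma_i=w_i^2$. Decompose $p$ according to parity:

$$
p=\sum_{I\subset\{1,2\}}p_I(\xi,w_1^2,w_2^2)\prod_{i\in I}w_i.
$$

Averaging $f=\|p\|^2$ over the signs of $w_1,w_2$ gives (3.1) with $\sigma_I=\|p_I\|^2$. ∎

In finite dimensions, a truncation of (3.1) of fixed order is enough.

**Theorem 3.5.** *For every $n$ there is an integer $N$ with the following property. Let $\mathcal H=\mathbb R^n$, and let $\bar x\in F$ satisfy LICQ and $|I(\bar x)|\le2$. Then $\bar x$ is a local solution if and only if there are sums of squares of polynomials $\sigma_I$, with $\deg\sigma_I\le2N$, such that*

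$$
f-f(\bar x)-\sum_{I\subset I(\bar x)}\sigma_I\prod_{i\in I}(-g_i)=O(\|x-\bar x\|^{N+1}).\tag{3.9}
$$

*In particular, the objectives for which $\bar x$ is a local solution form a spectrahedral shadow.*

*Proof. Necessity.* For any $N$, replace the maps $p_I$ by their Taylor polynomials of degree $N$ in $x-\bar x$.

*Sufficiency.* Discard the inactive constraints and put

$$
v(r)=\min\{f(x)-f(\bar x):x\in F,\ \|x-\bar x\|\le r\}.
$$

This function is semialgebraic jointly in $r$ and the data. Its graph is described by sign conditions on a finite list of polynomials depending only on $n$. Let $N$ be the sum of their degrees.

Fix the data, and let $P(r,v)$ be the product of those polynomials that do not become identically zero. The graph of $v$ has no interior point in the plane, so $P(r,v(r))=0$.

If $\bar x$ is not a local solution, then $v(r)<0$ for all $r>0$. Dividing $P$ by a power of $v$, we may assume $P(r,0)\not\equiv0$. There are then constants $C_1,C_2>0$ such that, for small $r$,

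$$
C_1r^N\le|P(r,0)|=|P(r,0)-P(r,v(r))|\le C_2|v(r)|.
$$

But (3.9) gives $|v(r)|=O(r^{N+1})$, a contradiction.

Finally, (3.9) is a finite system of linear equations in the coefficients of $f$ and the positive semidefinite Gram matrices of the $\sigma_I$. ∎

Theorem 3.1 also has a global consequence. It applies to the two-trust-region problem without the strict complementarity and second-order assumptions of [8, 11], at the price of one product term.

**Corollary 3.6.** *Let $\mathcal H=\mathbb R^n$ and $m=2$, and let $F$ be nonempty and compact. Suppose that (QCQP) has finitely many global solutions and that LICQ holds at each of them. Then*

$$
f-\min_Ff=\sigma_0-\sigma_1g_1-\sigma_2g_2+\sigma_{12}g_1g_2
$$

*for some sums of squares of polynomials $\sigma_0,\sigma_1,\sigma_2,\sigma_{12}$.*

*Proof.* Apply Theorem 3.1 at each global solution, and then Lemma 2.4(iii). ∎

## 4. Nonexistence of semidefinite conditions for three active constraints

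**Theorem 4.1.** *Let $m\ge3$ and $m+20\le\dim\mathcal H\le\infty$. There exist constraints $g_1,\dots,g_m$ with coercive $Q_i$, a point $\bar x$ at which all are active and LICQ holds, and a finite-dimensional linear space $\mathcal L$ of quadratic objectives, such that no spectrahedral shadow $\mathcal S\subset\mathcal L$ has both of the following properties:*

(a) *for every $f\in\mathcal S$, the point $\bar x$ is a local solution;*

(b) *$\mathcal S$ contains every $f\in\mathcal L$ for which there is $\varepsilon>0$ with*

$$
f(x)\ge f(\bar x)+\varepsilon\|x-\bar x\|^8\quad\text{for all }x\in F\text{ near }\bar x.\tag{4.1}
$$

*Proof.* We construct a quadratic penalty that forces the coordinates to behave like monomials in three variables $t_1,t_2,y$, of weights $1,1,2$. Quadratic objectives then reproduce every polynomial of weighted degree eight in these variables.

*Step 1: the constraints.* Let

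$$
\Lambda=\{(i,j,k)\in\mathbb N^3:k\le1,\ i+j+2k\le4\},
$$

so that $|\Lambda|=21$. Write $x=(w,d)\in\mathbb R^\Lambda\oplus\mathcal H_0=\mathcal H$. Let $d_1,\dots,d_{m-1}$ be the coordinates of $d$ along orthonormal vectors of $\mathcal H_0$, and let $d'$ be the component of $d$ orthogonal to the first two of them. Put $a_{ij}=w_{ij0}$ and $b_{ij}=w_{ij1}$. Define shifts by

$$
(S_1w)_{ijk}=w_{i+1,j,k},\qquad (S_2w)_{ijk}=w_{i,j+1,k},
$$

where entries outside $\Lambda$ are zero. Introduce the linear functions

$$
t_1=a_{10}+\tfrac12(a_{30}+a_{12})+d_1,\quad t_2=a_{01}+\tfrac12(a_{21}+a_{03})+d_2,\quad y=b_{00}.
$$

The constraints are $g_i=2(\|x\|^2-1)+h_i$, where

$$
h_i=\langle S_iw,w\rangle-t_i\quad(i=1,2),\qquad h_i=-d_i\quad(3\le i<m),\qquad h_m=0.
$$

Since $\|S_i\|\le1$, we have $Q_i\succeq2I$.

Let $\bar x$ have $a_{00}=1$ and all other components zero. Every constraint is active there. We have $\nabla g_m(\bar x)=4\bar x$, and for $i<m$ the $\mathcal H_0$-component of $\nabla g_i(\bar x)$ is minus the $i$th coordinate vector. Thus LICQ holds.

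Put $M=\{g_1=\dots=g_m=0\}$ and

$$
f_0=\|S_1w\|^2+\|S_2w\|^2-\|t\|^2+\|d'\|^2,\qquad
\delta=\Big(\sum_{i=1}^2\|S_iw-t_iw\|^2+\|d'\|^2\Big)^{1/2}.
$$

On $M$ we have $\langle S_iw,w\rangle=t_i$ and $\|w\|^2=1-\|d\|^2$. Therefore

$$
f_0=\delta^2+\|t\|^2\|d\|^2\quad\text{on }M.\tag{4.2}
$$

*Step 2: estimates on $M$ near $\bar x$.* Put $\rho=\|t\|+|y|^{1/2}$ and $\beta=1-a_{00}(1+\|t\|^2/2)$. The definition of $\delta$ gives

$$
a_{ij}=t_1^it_2^ja_{00}+O(\delta),\qquad b_{ij}=t_1^it_2^jy+O(\delta),\tag{4.3}
$$

and hence $d_i=t_i\beta+O(\delta)$ for $i=1,2$. The equation $\|x\|^2=1$ becomes

$$
1=a_{00}^2\big(1+\|t\|^2+t_1^4+t_1^2t_2^2+t_2^4\big)+y^2+\|t\|^2\beta^2+O(\rho^6+\delta).
$$

Subtract $(1-\beta)^2=a_{00}^2(1+\|t\|^2+\|t\|^4/4)$. With $\pi(t)=(3t_1^4+2t_1^2t_2^2+3t_2^4)/4$, we obtain

$$
2\beta-(1+\|t\|^2)\beta^2=a_{00}^2\pi(t)+y^2+O(\rho^6+\delta).
$$

As $\beta\to0$ at $\bar x$, it follows that $\beta=O(\rho^4+\delta)$. Consequently,

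$$
a_{00}=1+O(\rho^2+\delta),\qquad d=O(\rho^5+\delta),\qquad \|x-\bar x\|=O(\rho+\delta),\tag{4.4}
$$

and $2\beta=\pi(t)+y^2+O(\rho^6+\delta)$. On the other hand, (4.3) gives $2\beta=2-2a_{00}-a_{20}-a_{02}+O(\delta)$. Define

$$
\begin{aligned}
\ell_0&=2-2a_{00}-a_{20}-a_{02}-\tfrac14(3a_{40}+2a_{22}+3a_{04}),\\
\ell(x)&=(\ell_0,\ b_{20},\ b_{11},\ b_{02},\ a_{40},\ a_{31},\ a_{22},\ a_{13},\ a_{04}),\\
\mu(t,y)&=(y^2,\ t_1^2y,\ t_1t_2y,\ t_2^2y,\ t_1^4,\ t_1^3t_2,\ t_1^2t_2^2,\ t_1t_2^3,\ t_2^4).
\end{aligned}
$$

The map $\ell$ is affine, $\|\mu\|$ is comparable to $\rho^4$, and the preceding estimates show that

$$
\ell(x)=\mu(t,y)+O(\rho^6+\delta).\tag{4.5}
$$

Let $\mathcal L$ consist of the quadratic functions

$$
f_{B,\kappa,\nu}=B[\ell]+\kappa f_0-\nu\sum_{i=1}^m g_i,
$$

where $B$ is a form on $\mathbb R^9$ and $\kappa,\nu\in\mathbb R$. They all vanish at $\bar x$. The polynomials $p_B=B[\mu]$ range over all weighted homogeneous polynomials of degree eight in $(t_1,t_2,y)$.

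*Step 3: if $p_B\ge\varepsilon\|\mu\|^2$ for some $\varepsilon>0$, then (4.1) holds for suitable $\kappa,\nu$.* By (4.5) and Young's inequality, there are $\varepsilon_1,C>0$ such that

$$
B[\ell]\ge\varepsilon_1\rho^8-C\delta^2\quad\text{on }M\text{ near }\bar x.
$$

Take $\kappa=C+1$. By (4.2) and (4.4), for some $\varepsilon_2>0$ the function

$$
\varphi=B[\ell]+\kappa f_0-\varepsilon_2\|x-\bar x\|^8
$$

is nonnegative on $M$ near $\bar x$. It is locally Lipschitz, and LICQ gives $\operatorname{dist}(x,M)=O(\sum_i|g_i(x)|)$. Hence $\varphi-\nu\sum_ig_i\ge0$ on $F$ near $\bar x$ when $\nu$ is large.

*Step 4: if $\bar x$ is a local solution for $f_{B,\kappa,\nu}$, then $p_B\ge0$.* For small $(\tau,\eta)\in\mathbb R^2\times\mathbb R$, put $\hat w_{ijk}=\tau_1^i\tau_2^j\eta^k$. Define $x(\tau,\eta)=(\theta\hat w,d)$ by

$$
d'=0,\qquad d_i=\theta^2\langle S_i\hat w,\hat w\rangle-\theta\tau_i(1+\|\tau\|^2/2)\quad(i=1,2).
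$$

Here $\theta=\theta(\tau,\eta)$ is the analytic solution of $\|x\|^2=1$ with $\theta(0)=1$, given by the implicit function theorem. All the $h_i$ vanish at this point, so $x(\tau,\eta)\in M$.

Fix $(\tau^0,\eta^0)$, and let $(\tau,\eta)=(r\tau^0,r^2\eta^0)$ with $r\downarrow0$. The vector $S_i\hat w-\tau_i\hat w$ has nonzero entries only at indices of weight four, so it is $O(r^5)$.

Since $d=O(r)$ and $\|\hat w\|^2=1+O(r^2)$, we have $\theta=1+O(r^2)$. The formula for $d_i$ then gives $d=O(r^3)$. Thus

$$
t_i=\theta^2\langle S_i\hat w,\hat w\rangle=\tau_i(1-\|d\|^2)+O(r^5)=\tau_i+O(r^5),\qquad y=\eta+O(r^4).
$$

It follows that $\delta=O(r^5)$ and $\rho=O(r)$. By (4.2) and (4.4), $f_0=O(r^{10})$. Together with (4.5), this yields

$$
f_{B,\kappa,\nu}\big(x(r\tau^0,r^2\eta^0)\big)=r^8p_B(\tau^0,\eta^0)+O(r^9).\tag{4.6}
$$

Local optimality therefore implies $p_B(\tau^0,\eta^0)\ge0$.

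*Step 5: the contradiction.* Suppose that $\mathcal S$ exists. Then

$$
\Pi=\{p_B:f_{B,\kappa,\nu}\in\mathcal S\text{ for some }\kappa,\nu\}
$$

is a spectrahedral shadow. Let $\mathcal P$ be the cone of nonnegative weighted homogeneous polynomials of degree eight. Step 4 gives $\Pi\subset\mathcal P$. Step 3 gives $p+\varepsilon\|\mu\|^2\in\Pi$ for all $p\in\mathcal P$ and $\varepsilon>0$. Hence the dual cone $\mathcal P^*=\Pi^*$ is a spectrahedral shadow.

Setting $t_2=1$ identifies $\mathcal P$ with the cone of nonnegative polynomials in $(t_1,y)$ supported in the downward closed set

$$
\mathcal E=\{(i,k)\in\mathbb N^2:i+2k\le8\}.
$$

By the separation theorem, the elements of $\mathcal P^*$ taking the value one at the constant polynomial $1$ form the set

$$
\operatorname{cl}\operatorname{conv}\{(t_1^iy^k)_{(i,k)\in\mathcal E}:(t_1,y)\in\mathbb R^2\}.
$$

This set is therefore a spectrahedral shadow. However, $\mathcal E$ supports the dehomogenized Motzkin form

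$$
y^4+y^2+t_1^6-3t_1^2y^2,
$$

which is nonnegative and is not a sum of squares (see [12]). This contradicts Lemma 2.4(iv). ∎

The construction also gives a concrete failure of (3.1) with three constraints. We use the classical argument of comparing terms of lowest degree.

**Example 4.2.** Take $m=3$, $\mathcal H=\mathbb R^{23}$ and

$$
f=\ell_0^2+b_{02}^2+a_{31}^2-3b_{11}^2+\varepsilon\|\ell\|^2+\kappa f_0-\nu(g_1+g_2+g_3).
$$

Then

$$
p_B=y^4+t_2^4y^2+t_1^6t_2^2-3t_1^2t_2^2y^2+\varepsilon\|\mu\|^2.
$$

The cone of sums of squares of bounded degree is closed, so we can fix $\varepsilon>0$ for which $p_B$ is not a sum of squares. By Step 3, $\bar x$ is a strict local solution for suitable $\kappa$ and $\nu$.

If (3.1) held, then $f(x(\tau,\eta))$ would be an SOS germ, and its part of lowest weighted degree would be a sum of squares of polynomials. By (4.6), that part is $p_B$. Hence (3.1) fails.

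## 5. Conclusions

Under LICQ, two is the largest number of active convex quadratic constraints for which local optimality in $\mathbb R^n$ is always a semidefinite condition. With at most two active constraints and a Legendre objective, the identity (3.1) characterizes local solutions in Hilbert spaces without assumption (H). With three, there are ellipsoidal constraints for which both this identity and every semidefinite replacement fail to do so.

We have not treated two active constraints with dependent gradients, or non-Legendre objectives in infinite dimensions. We also do not claim that the dimension $23$ is minimal or that the matrix inequality of Theorem 3.5 has polynomial size.
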